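# ESTIMATING A SPECTRAL MEASURE UP TO THE BOUNDARY: OPTIMAL RATES FOR THE MASSES OF THE FACES

Claude

*Autonomous unpublished manuscript*

The spectral measure of a $d$-variate extreme-value distribution may charge the faces of the unit sphere. These masses show which groups of variables become large while the others do not, but rank-based empirical spectral measures put no mass there. We propose an explicit rank-based estimator that uses only joint exceedances and recovers the boundary from the moment constraints. For every spectral measure, its error in a norm controlling all face masses is bounded by an explicit rate plus a bias term. The rate is $k^{-1/2}$ exactly when an inverse moment is finite. For $d=2$, if the limit model is trusted only above the threshold, the rate for an endpoint atom is locally minimax whenever that atom is present and there is interior mass on its side. Under the moment condition, a bias condition and regularity conditions, we prove asymptotic normality, for $d=2$ on the closed interval of angles. Finally, we find the exact minimax rate in every fixed dimension under polynomial second-order and boundary conditions. It is attained by a spectral measure estimator tuned to the class. Above a critical boundary exponent, it equals the optimal rate for the stable tail dependence function.

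**1. Introduction.** Let $F$ be a $d$-variate distribution function with continuous margins, whose tail dependence is described by a spectral measure $\Phi$. Mass of $\Phi$ on the face where exactly the coordinates in $J$ are positive corresponds to extreme events involving the variables in $J$ and no others. For $d=2$, the masses of the proper faces are the atoms of $\Phi$ at the angles $0$ and $\pi/2$. This paper asks how well such masses can be estimated without a parametric model.

Einmahl and Segers (2009), extending Einmahl, de Haan and Piterbarg (2001), proved asymptotic normality of the bivariate empirical spectral measure for every $L_p$ norm. They did the same for a maximum empirical likelihood version, which obeys the moment constraints. Their theory permits endpoint atoms but does not estimate them: both estimators vanish at the endpoints, and convergence in $D[0,\pi/2]$ fails when there is an atom. The expansion of Lhaut and Segers (2023) excludes such atoms. The difficulty is that a face mass is a boundary derivative of the stable tail dependence function. The weighted approximations of Einmahl, de Haan and Li (2006) allow weights with exponents below $1/2$, whereas a derivative requires exponent one.

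In higher dimensions, Goix, Sabourin and Clémençon (2017) thicken the faces by a tolerance $\varepsilon$. For bounded spectral densities they obtain an error of order $(\varepsilon k)^{-1/2}+\varepsilon$ plus bias, where $k$ is the number of extremes used. Methods for finding the relevant groups of variables are given in Chiapino, Sabourin and Segers (2019), Simpson, Wadsworth and Tawn (2020) and Meyer and Wintenberger (2021). Mourahib, Kiriliouk and Segers (2026) take a parametric approach. To our knowledge, the best attainable rate for the masses has not been determined, even for $d=2$.

We make three contributions. The first is an estimator that needs no tolerance, with an error bound valid for every spectral measure. For the face masses, a version of the bound has constants that depend on the size of the faces rather than on $d$. The second is asymptotic normality at rate $\sqrt k$ under a moment condition, a bias condition and some regularity. For $d=2$ this includes convergence on all of $[0,\pi/2]$ in the presence of atoms. The third consists of matching lower bounds. In particular, under the second-order condition of Drees and Huang (1998) with exponent $\rho$, and with boundary exponent $\beta$, the minimax rate is
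$$n^{-1/\{1+1/\rho+\max(1,\beta^*/\beta)\}},\qquad \beta^*=1+1/\rho ,$$
with an explicit logarithmic factor at $\beta=\beta^*$. For $\beta>\beta^*$, the boundary derivatives can therefore be estimated as fast as the function itself. The estimator with a single tolerance is slower by a power of $n$ for every $\beta$.

The construction replaces the norm of a standardized observation by its smallest coordinate. This radial variable is familiar from hidden regular variation [Heffernan and Resnick (2005)]. Here it yields the interior of each margin of $\Phi$, and the boundary follows by subtraction. Our use of different thresholds at different distances from the boundary is modeled on multilevel Monte Carlo [Giles (2008)]. The moment condition is analogous to the one for the Kaplan–Meier estimator on the whole line [Gill (1983)].

Section 2 introduces the quantities involved. The estimator is studied in Section 3 and optimality in Section 4. Examples follow in Section 5, and the proofs are in Sections 6 and 7.

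**2. Spectral measures and their faces.** Let $X\sim F$, $D=\{1,\dots,d\}$ with $d\ge2$, and $U_l=1-F_l(X_l)$. Operations on vectors are coordinatewise. For nonempty $I\subset D$ and $u\in(0,\infty)^I$, put $C_I(u)=\Pr[U_l\le u_l,\ l\in I]$. We assume throughout that
$$\lim_{t\downarrow0}t^{-1}C_I(tx)=R_I(x)=\int\min_{l\in I}(x_lw_l)\,\Phi(dw),\tag{2.1}$$
where $\Phi$ is a finite measure on the nonnegative part of the unit sphere of a norm. Taking $I=\{j\}$ gives the moment constraints: each $P_j(dw)=w_j\Phi(dw)$ is a probability measure. Its expectation is denoted by $E_j$.

Let $\Lambda$ be the image of $ds\,\Phi(dw)$ under $(s,w)\mapsto s/w\in(0,\infty]^d$. It is the vague limit of $t^{-1}\Pr[U/t\in\cdot]$ and is homogeneous of order one. Its $I$-margin, restricted to $(0,\infty)^I$, is denoted by $\Lambda_I$ and has distribution function $R_I$. With $J(w)=\{l:w_l>0\}$ and $j\in I$,
$$\int f\,d\Lambda_I=E_j\Big[\mathbf 1\{J(w)\supset I\}\int_0^\infty f\big((sw_j/w_l)_{l\in I}\big)\,ds\Big].\tag{2.2}$$

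The *face masses* are
$$p_{j,J}=P_j\{J(w)=J\},\qquad j\in J\subset D .$$
They do not depend on the norm. For the $L_1$ norm, $\Phi\{J(w)=J\}=\sum_{j\in J}p_{j,J}$. For $d=2$, write $\Phi_p$ for the $L_p$ spectral measure in terms of the angle $\arctan(w_1/w_2)$. Then $p_{1,\{1\}}=\Phi_p(\{\pi/2\})$ and $p_{2,\{2\}}=\Phi_p(\{0\})$.

With the convention $\infty\cdot0=0$, the function $R_I$ is continuous on the compact set $\mathcal X_{j,I}=\{x\in[1,\infty]^I:x_j=1\}$. Its value when all coordinates other than $x_j$ are infinite is $\tau_{j,I}=P_j\{J(w)\supset I\}$. By inclusion–exclusion,
$$p_{j,J}=\sum_{I\supset J}(-1)^{|I\setminus J|}\tau_{j,I}.\tag{2.3}$$
We measure errors by
$$\|R-R'\|_j=\max_{I\ni j}\sup_{x\in\mathcal X_{j,I}}|R_I(x)-R_I'(x)|,\qquad \|R-R'\|=\max_j\|R-R'\|_j .$$
For homogeneous functions, the latter is the supremum of $|R_I(x)-R'_I(x)|/\min x$. It controls the stable tail dependence function on bounded sets and, by (2.3), all face masses.

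The difficulty of the problem depends on the mass that lies close to a face without being on it. Put
$$V_j=w_j\big/\min_{l\in J(w)}w_l,\qquad T_j(z)=P_j(V_j>z).$$
Under $P_j$ we have $1\le V_j<\infty$. For $k\ge1$, define
$$z_{j,k}=\inf\{z\ge1:T_j(z)\le z/k\},\qquad \omega_{j,k}=\{k^{-1}E_j(V_j\wedge z_{j,k})\}^{1/2}.$$
Then $z_{j,k}\le k$. Since $T_j$ is right-continuous and is at least $z_{j,k}/k$ on $(0,z_{j,k})$,
$$T_j(z_{j,k})\le z_{j,k}/k\le\omega_{j,k}.\tag{2.4}$$
For every spectral measure, $\omega_{j,k}\to0$ as $k\to\infty$. Moreover, $\omega_{j,k}=O(k^{-1/2})$ if and only if $E_jV_j<\infty$. If $T_j(z)\asymp z^{-\beta}$, then $\omega_{j,k}$ has order
$$k^{-1/2}\ \ (\beta>1),\qquad (k^{-1}\log k)^{1/2}\ \ (\beta=1),\qquad k^{-\beta/(1+\beta)}\ \ (\beta<1).\tag{2.5}$$

The error in the approximation (2.1) is measured by
$$B(s,t)=\max_I\sup_{u\in[s,t]^I}\frac{|C_I(u)-R_I(u)|}{\min u}.$$

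**3. Estimation from joint exceedances.** Fix $s_0\in(0,1)$ and a continuously differentiable function $\psi\ge0$ that vanishes outside $[s_0,1]$ and satisfies $\int\psi(s)s^{-1}ds=1$. By (2.2),
$$R_I(x)=\int\psi(\max u)\min(x/u)\,\Lambda_I(du).\tag{3.1}$$
This integral involves only the unit cube, however large the coordinates of $x$ are.

Let $X_1,\dots,X_n$ be a random sample from $F$. Let $r_{il}=\sum_{i'}\mathbf 1(X_{i'l}\ge X_{il})$ be the ranks, counted from the top. For $2\le k\le n$ and $|I|\ge2$, the sample version of (3.1) is
$$\hat R_I(x)=\sum_{i=1}^n\psi\Big(\frac1k\max_{l\in I}r_{il}\Big)\min_{l\in I}\frac{x_l}{r_{il}}.\tag{3.2}$$
The moment constraints are imposed by setting $\hat R_{\{j\}}(x)=x$. Define $\hat\tau_{j,I}$ and $\hat p_{j,J}$ from $\hat R$ as in Section 2. Then $\sum_{J\ni j}\hat p_{j,J}=1$, although individual terms may be negative.

The alternating sum (2.3) need not be computed. Since $\psi(a)=-\int\mathbf 1(a\le s)\psi'(s)\,ds$, we have, for $|J|\ge2$,
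$$\hat p_{j,J}=-\sum_{i=1}^n\frac1{r_{ij}}\int\mathbf 1\big(\{l:r_{il}\le ks\}=J\big)\psi'(s)\,ds.\tag{3.3}$$
Each observation contributes to at most $d$ nested sets $J$, which are found by sorting its ranks.

THEOREM 3.1. *For each $\eta\in(0,1)$ there is a constant $c$, depending only on $d$, $\psi$ and $\eta$, with the following property. For every $F$ satisfying (2.1), every $j$ and all $2\le k\le n$, with probability at least $1-\eta$,*
$$\|\hat R-R\|_j\le c\Big\{\omega_{j,k}+B\Big(\frac1{cn},\frac{ck}n\Big)\log k\Big\}.$$

For the face masses, the dimension can be removed from the constant. Put $E_{J}(x,y)=\{u:u_j\le x,\ \{l:u_l\le y\}=J\}$ and
$$B_j^*(s,t)=\sup_{x,y\in[s,t]}\frac1x\sum_J|J|\,\big|\Pr[U\in E_J(x,y)]-\Lambda(E_J(x,y))\big|.$$

THEOREM 3.2. *Suppose that $|J(w)|\le M$ almost surely under $P_j$. For each $\eta\in(0,1)$ there is a constant $c$, depending only on $\psi$ and $\eta$, such that with probability at least $1-\eta-2de^{-k/c}$,*
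$$\Big\{\sum_{J\ni j,\,|J|\ge2}(\hat p_{j,J}-p_{j,J})^2\Big\}^{1/2}\le c\Big\{M\omega_{j,k}+B_j^*\Big(\frac1{cn},\frac{ck}n\Big)\log k\Big\}.$$

The bias term in this bound may still grow with $d$.

For the limit theorems, let $d$ be fixed, let $k\to\infty$ and $k/n\to0$, and assume
$$E_jV_j<\infty\quad\text{for all }j,\tag{3.4}$$
$$\sqrt k\,(\log k)\,B\big(1/(cn),ck/n\big)\to0\quad\text{for every }c\ge1.\tag{3.5}$$
Let $W$ be a centered Gaussian process on $L_2(\Lambda)$ with $E[W(f)W(f')]=\int ff'\,d\Lambda$. Put $g_{j,I}(u)=\psi(\max_{l\in I}u_l)/u_j$ and
$$f_{j,I}(u)=g_{j,I}(u)+\sum_{l\in I}\int\partial_lg_{j,I}(v)\,\mathbf 1(u_l\le v_l)\,\Lambda_I(dv).\tag{3.6}$$
The sum accounts for the use of ranks.

THEOREM 3.3. *Assume (3.4), (3.5) and $\Phi(w_l=w_{l'}>0)=0$ for $l\ne l'$. Then $f_{j,I}\in L_2(\Lambda)$ and, jointly over $j\in I$ with $|I|\ge2$,*
$$\sqrt k(\hat\tau_{j,I}-\tau_{j,I})\xrightarrow{d}W(f_{j,I}).$$
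*Hence the variables $\sqrt k(\hat p_{j,J}-p_{j,J})$ are jointly asymptotically normal with mean zero.*

No spectral density is required here, and every face may carry mass.

For $d=2$, the estimator (3.2) corresponds to the measure
$$\check\Phi_p=\hat p_{2,\{2\}}\delta_0+\hat p_{1,\{1\}}\delta_{\pi/2}+\sum_{i=1}^n\psi\Big(\frac{r_{i1}\vee r_{i2}}k\Big)\big\|(r_{i1}^{-1},r_{i2}^{-1})\big\|_p\,\delta_{\arctan(r_{i2}/r_{i1})},$$
which satisfies the moment constraints exactly. Define $\bar B$ like $B$, replacing $|C_I(u)-R_I(u)|$ by the total variation of $\Pr[U\in\cdot]-\Lambda$ on $[0,u_1]\times[0,u_2]$.

THEOREM 3.4. *Let $d=2$ and $p\in[1,\infty]$. Suppose that the restriction of $\Phi_p$ to $(0,\pi/2)$ has a bounded continuous density, that (3.4) holds, and that (3.5) holds for $\bar B$. Then*
$$\sqrt k\{\check\Phi_p([0,\theta])-\Phi_p([0,\theta])\},\qquad\theta\in[0,\pi/2],$$
*converges weakly in the supremum norm to a tight centered Gaussian process. If both endpoint atoms are positive, $\check\Phi_p$ is a spectral measure with probability tending to one.*

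**4. Optimality.** Our first lower bound holds at an individual spectral measure. It concerns the model in which the tail approximation is exact above the threshold and nothing is assumed below it.

THEOREM 4.1. *Let $d=2$ and $c\ge1$, and let $\Phi$ satisfy $p_{1,\{1\}}>0$ and $P_1(V_1>1)>0$. There is $\varepsilon>0$ such that, whenever $2\le k\le n/(6c)$, there exist two distributions with the following properties.*

(i) *The first has spectral measure $\Phi$, and $\omega_{1,k}$ is no larger for the second than for the first.*

(ii) *Both satisfy $B(s,ck/n)=0$ for all $s$.*

(iii) *Under at least one of them, any given estimator of $p_{1,\{1\}}$ has error at least $\varepsilon\omega_{1,k}(\Phi)$ with probability at least $1/4$.*

Thus (3.2) attains the local minimax rate in this model at every such $\Phi$, without knowledge of $T_1$. The atom can be estimated at rate $\sqrt k$, in the local minimax sense, if and only if $E_1V_1<\infty$.

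We next consider second-order classes, where no threshold is given. Fix $\beta,\rho>0$, $\alpha\in[0,1]$ and $K\ge3^\rho$. Let $\mathcal F$ consist of all $F$ with continuous margins that satisfy (2.1) and, for all $j$, $I$, $z\ge1$ and $u$,
$$T_j(z)\le Kz^{-\beta},\qquad |C_I(u)-R_I(u)|\le K(\min u)^{1-\alpha}(\max u)^{\rho+\alpha}.\tag{4.1}$$
The case $\alpha=1$ is the usual second-order condition. The case $\alpha=0$ bounds the error in conditional probabilities and covers the examples in Section 5. Put $\beta^*=1+\alpha/\rho$ and
$$\delta_n=\begin{cases}n^{-\rho/(2\rho+1)},&\beta>\beta^*,\\ n^{-\rho/(2\rho+1)}(\log n)^{(\rho+1)/(2\rho+1)},&\beta=\beta^*,\\ n^{-1/(1+1/\rho+\beta^*/\beta)},&\beta<\beta^*.\end{cases}$$

To attain this rate, we cut the factor $\min(x/u)$ in (3.1) into layers and give each layer its own threshold. Let $\mathcal I_0=(0,1]$ and $\mathcal I_\nu=(2^{\nu-1},2^\nu]$ for $\nu\ge1$, and let $h_\nu(v)=\int_{\mathcal I_\nu}\mathbf 1(z\le v)\,dz$. Given $k_\nu>0$, define
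$$g_{\nu,x}(y)=k_\nu^{-1}\psi(\max y/k_\nu)\,h_\nu\{k_\nu\min(x/y)\},\qquad y\in(0,\infty)^I.\tag{4.2}$$
By homogeneity, $\int g_{\nu,x}\,d\Lambda_I$ does not depend on $k_\nu$. By (3.1), these integrals add up to $R_I(x)$. With $r_i=(r_{il})_{l\in I}$, set
$$\hat R_I^*(x)=\sum_{\nu=0}^N\sum_{i=1}^ng_{\nu,x}(r_i),\qquad x\in\mathcal X_{j,I},\ |I|\ge2,$$
and $\hat R^*_{\{j\}}(1)=1$. Writing $\gamma=(\beta^*-\beta)/2$, we choose
$$N=\lceil\beta^{-1}\log_2(1/\delta_n)\rceil,\qquad k_0=n\Big(\delta_n\Big/\sum_{\nu=0}^N2^{\rho\gamma\nu}\Big)^{1/\rho},\qquad k_\nu=k_02^{\{1-(\beta+\beta^*)/2\}\nu}.\tag{4.3}$$

Finally, let $\tilde\Phi$ be a spectral measure whose functions $\tilde R$ minimize $\|\tilde R-\hat R^*\|$ to within $1/n$. A measurable choice exists, because the functions $R$ of all spectral measures form a separable set in this norm.

THEOREM 4.2. *For every fixed $d\ge2$, the minimax rate over $\mathcal F$ is $\delta_n$, both for $R$ in the norm $\|\cdot\|$ and for the vector of face masses. More precisely,*
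$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal F}\Pr\big[\|\tilde R-R\|>C\delta_n\big]=0,$$
*and, for some $\varepsilon>0$,*
$$\liminf_{n\to\infty}\inf_{\bar p}\sup_{F\in\mathcal F}\Pr\big[|\bar p-p_{1,\{1\}}|\ge\varepsilon\delta_n\big]\ge1/4 .$$
*The infimum is over all estimators. The lower bound remains true if the margins are known.*

REMARK 4.3. For $d=2$ and known margins, the estimator of $\tau_{1,D}$ with a single tolerance $1/z$ is
$$m^{-1}\sum_i\mathbf 1(U_{i1}\le m/n,\ U_{i2}\le zm/n).$$
For all deterministic $m,z\ge1$ with $zm\le n/3$, its maximal root mean squared error over $\mathcal F$ is at least a constant times $n^{-1/(2+1/\rho+\beta^*/\beta)}$; see Section 7. The maximum of $1$ and $\beta^*/\beta$ in the optimal exponent is thus replaced by their sum.

REMARK 4.4. The choice (4.3) depends on $(\alpha,\beta,\rho)$, and we do not claim adaptation to these parameters. The minimum distance step serves only to produce a spectral measure: the explicit estimator $\hat R^*$ has the same rate.

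**5. Examples.**

EXAMPLE 5.1 (Extreme-value copulas). Every extreme-value copula satisfies the second inequality in (4.1) with $\alpha=0$, $\rho=1$ and $K$ depending only on $d$. To see this, represent $-\log(1-U)$ as the coordinatewise minimum of a Poisson process with intensity $\Lambda$. It suffices to consider $\max u\le1/2$. Put $x=-\log(1-u)$.

The event $\{U_l\le u_l,\ l\in I\}$ occurs if a single point lies below $x$ in all coordinates of $I$, which has probability $1-e^{-R_I(x)}$. Otherwise it requires two distinct points, one accounting for the smallest coordinate of $x$ and one for another coordinate. This has probability at most $d\min x\max x$. Since $R_I(x)=R_I(u)\{1+O(\max u)\}$, the claim follows.

Theorem 3.1 therefore gives the error $O_p\{\omega_{j,k}+(k/n)\log k\}$ for every spectral measure, and (3.5) holds if $k^{3/2}\log k=o(n)$. If $\Phi$ has finite support, or is of Hüsler–Reiss type on each face, then $T_j$ decreases faster than every power.

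EXAMPLE 5.2 (Asymmetric logistic model). For $0<a_1,a_2<1$ and $\xi>1$, let
$$R_D(x,y)=a_1x+a_2y-\{(a_1x)^\xi+(a_2y)^\xi\}^{1/\xi}$$
[Tawn (1988)]. The atoms are $1-a_1$ and $1-a_2$. For $z\ge1$ we have $T_1(z)=a_1-\partial_1R_D(1,z)\asymp z^{1-\xi}$. Hence (2.5) applies with $\beta=\xi-1$. In the sense of Theorem 4.1, the atoms can be estimated at rate $\sqrt k$ if and only if $\xi>2$.

Let $\lambda$ be the density of $\Lambda_D$ and put $\ell(x,y)=x+y-R_D(x,y)$. Under the corresponding extreme-value copula, $-\log(1-U)$ has density $e^{-\ell}(\lambda+\partial_1\ell\,\partial_2\ell)$. As $\log\lambda$ is Lipschitz in $\log u$, the density of $U$ near the origin is $\lambda(u)\{1+O(\max u)\}+O(1)$. Thus $\bar B(s,t)=O(t)$, and Theorem 3.4 applies for $\xi>2$ and $k^{3/2}\log k=o(n)$.

EXAMPLE 5.3 (Mixture). Example 5.2 of Einmahl and Segers (2009) has, for $0<r<1$,
$$R_D(u,v)=\frac{ruv}{u+v},\qquad C_D(u,v)-R_D(u,v)=uv\Big(1-r+\frac{ruv}{u+v}\Big).$$
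Both atoms equal $1-r$, and $T_j(z)\sim2r/z$. So $\alpha=0$ and $\beta=\rho=1$. The limit theorems of that paper apply for $k=o(n^{1/2})$ and do not cover the atoms. With $k\asymp n^{2/3}(\log n)^{-1/3}$, the estimator (3.2) has error $O_p\{n^{-1/3}(\log n)^{2/3}\}$, atoms included. By Theorem 4.2, this is optimal over the class, including the power of the logarithm.

## 6. Proofs of Theorems 3.1–3.4.

Fix $j\in I$ with $|I|\ge2$, and put $Y_i=(nU_{il})_{l\in I}$ and $m_\nu=2^{-\nu}k_\nu$. The letter $C$ denotes constants that may change from line to line. All upper bounds come from the next result.

PROPOSITION 6.1. *Suppose $m_{\nu+1}\le\vartheta m_\nu$ for some $\vartheta<1$, and let $\eta\in(0,1)$. There are $c=c(d,\psi,\eta)\ge1$ and $C=C(d,\psi,\eta,\vartheta)$ such that, for integers $0\le N_1\le N_0\le N$, with probability at least $1-\eta$,*
$$\sup_{x\in\mathcal X_{j,I}}\Big|\sum_{\nu=N_1}^N\sum_ig_{\nu,x}(r_i)-\sum_{\nu\ge N_1}\int g_{\nu,x}\,d\Lambda_I\Big|
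\le C\Big[\Big\{\sum_{\nu=N_1}^{N_0}\frac{T_j(2^\nu/c^2)}{m_\nu}\Big\}^{1/2}+T_j(2^{N_0}/c^2)+\sum_{\nu=N_1}^Nb_\nu\Big],$$
*where $b_\nu=B(m_\nu/(cn),ck_\nu/n)$.*

PROOF. A. *Localization.* By the linear bounds for the uniform empirical distribution function [Shorack and Wellner (1986), Chapter 10], there is $c_0=c_0(d,\eta)\ge1$ such that
$$\Omega=\{c_0^{-1}\le r_{il}/Y_{il}\le c_0\text{ for all }i,l\}$$
has probability at least $1-\eta/2$ for every $n$. Put $c=2c_0/s_0$ and
$$A_\nu=\{y:y_j\le cm_\nu,\ k_\nu/c<\max y\le ck_\nu\}.$$
If $g_{\nu,x}(y)\ne0$, then $s_0k_\nu<\max y<k_\nu$ and $y_j\le2m_\nu$. Hence
$$0\le g_{\nu,x}(Y_i)\le Cm_\nu^{-1}\mathbf 1(Y_i\in A_\nu),\tag{6.1}$$
and on $\Omega$ the same bound holds for $g_{\nu,x}(r_i)$.

Let $V=\max_{l\in I}w_j/w_l$, which is either infinite or at most $V_j$. By (2.2),
$$\Lambda_I(A_\nu)=cm_\nu q_\nu,\qquad q_\nu=\int_0^1P_j(2^\nu/c^2<sV\le2^\nu)\,ds.$$
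For given $s$ and $V$, the event here occurs for at most $1+2\log_2c$ values of $\nu$. Therefore
$$\sum_{\nu\ge\nu_0}q_\nu\le CT_j(2^{\nu_0}/c^2)\le C,\qquad\nu_0\ge0.\tag{6.2}$$
The set $A_\nu$ is a difference of two lower orthants. Their corners lie in $[m_\nu/c,ck_\nu]^I$ and have smallest coordinate at most $cm_\nu$. Thus
$$n\Pr[Y_1\in A_\nu]\le cm_\nu(q_\nu+2b_\nu).\tag{6.3}$$

B. *Bias.* We have
$$g_{\nu,x}(y)=-\frac1{k_\nu}\int_{s_0}^1\int_{\mathcal I_\nu}\mathbf 1\{y\le k_\nu(s\wedge x/z)\}\,dz\,\psi'(s)\,ds.$$
The smallest coordinate of $k_\nu(s\wedge x/z)$ lies in $[s_0m_\nu,2m_\nu]$, and the largest is at most $k_\nu$. Consequently,
$$\sup_x\Big|nEg_{\nu,x}(Y_1)-\int g_{\nu,x}\,d\Lambda_I\Big|\le Cb_\nu.\tag{6.4}$$

C. *Ranks.* Since $x\ge1$, the value $g_{\nu,x}(y)$ is unchanged when $y$ is replaced by $y\vee s_0m_\nu$. As a function of $\log y$, it is Lipschitz with constant $C/m_\nu$, uniformly in $x$. So on $\Omega$,
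$$\sup_x|g_{\nu,x}(r_i)-g_{\nu,x}(Y_i)|\le\frac C{m_\nu}\mathbf 1(Y_i\in A_\nu)\min\Big\{1,\sum_{l\in I}\frac{|r_{il}-Y_{il}|}{Y_{il}\vee m_\nu}\Big\}.$$
Given $Y_i$, the variable $r_{il}-1$ is binomial with parameters $n-1$ and $Y_{il}/n$. Hence $E(|r_{il}-Y_{il}|\mid Y_i)\le1+Y_{il}^{1/2}$. With (6.3), this gives
$$E\Big[\mathbf 1_\Omega\sum_i\sup_x|g_{\nu,x}(r_i)-g_{\nu,x}(Y_i)|\Big]\le C(q_\nu+b_\nu)\min(1,m_\nu^{-1/2}).\tag{6.5}$$

D. *Summation.* Let $\mathcal S=\{\nu:N_1\le\nu\le N_0,\ b_\nu\le q_\nu\}$ and $\sigma^2=\sum_{\nu\in\mathcal S}q_\nu/m_\nu$.

By (6.1) and (6.3), a layer $\nu\le N$ outside $\mathcal S$ contributes at most $C(q_\nu+b_\nu)$ to the expected error on $\Omega$. If $\nu\le N_0$, this is at most $2Cb_\nu$. A layer $\nu>N$ contributes at most $Cq_\nu$. By (6.2), all these terms are covered by the asserted bound.

For the layers in $\mathcal S$, the sum of the bounds (6.5) is at most $C\sigma$, by the Cauchy–Schwarz inequality and (6.2). Their bias is bounded in (6.4). It remains to treat the centered sums of $G_x(Y_i)$, where $G_x=\sum_{\nu\in\mathcal S}g_{\nu,x}$.

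For fixed $y$, the value $G_x(y)$ is a continuous nondecreasing function of $\min(x/y)$. The subgraph of $G_x$ thus has the form $\{(y,t):x_l>v(y,t)y_l,\ l\in I\}$, where $v$ does not depend on $x$. These sets are inverse images of orthants, so their VC dimension is at most $d$. Since $m_\nu$ decreases geometrically, (6.1) provides an envelope $G$ with
$$G^2\le C\sum_{\nu\in\mathcal S}m_\nu^{-2}\mathbf 1_{A_\nu}.$$
The maximal inequality for VC-subgraph classes [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1] and (6.3) yield
$$E\sup_x\Big|\sum_i\{G_x(Y_i)-EG_x(Y_1)\}\Big|\le C\{nEG^2(Y_1)\}^{1/2}\le C\sigma .$$
Now use (6.2) to bound $q_\nu$ and apply Markov's inequality. □

PROOF OF THEOREM 3.1. Take $k_\nu=k$ and $N_1=0$. Let $N_0$ and $N$ be the smallest integers with $2^{N_0}\ge c^2z_{j,k}$ and $2^N\ge c^2k$. Since $k\min(x/r_i)\le k$, the statistic in Proposition 6.1 is $\hat R_I(x)$. By monotonicity of $T_j$,
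$$\frac1k\sum_{\nu=0}^{N_0}2^\nu T_j(2^\nu/c^2)\le\frac{2c^2}k\int_0^{2z_{j,k}}T_j(z)\,dz\le4c^2\omega_{j,k}^2 .$$
By (2.4), $T_j(2^{N_0}/c^2)\le\omega_{j,k}$. There are at most $C\log k$ layers, and $m_N\ge1/(2c^2)$. A union bound over $I$ and an enlargement of $c$ complete the proof. □

PROOF OF THEOREM 3.2. Let $e_J$ be orthonormal vectors for $J\ni j$ with $|J|\ge2$, and put $e_J=0$ for other $J$. By (3.3), we may repeat the preceding argument with the vector-valued layers
$$g_\nu(y)=-k^{-1}h_\nu(k/y_j)\int e_{\{l:\,y_l\le ks\}}\psi'(s)\,ds,\qquad y\in(0,\infty]^d,$$
integrated against $\Lambda$. The changes are as follows.

In part A, impose the linear bounds for coordinate $j$ only. For every $l$, require in addition that $Y_{il}>2k$ implies $r_{il}>k$, and that $Y_{il}<s_0k/2$ implies $r_{il}<s_0k$. By binomial tail bounds, this fails with probability at most $2de^{-k/C}$. Take $c>2c_0/s_0$ and replace $\mathbf 1_{A_\nu}(y)$ by
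$$a_\nu(y)=\mathbf 1(y_j\le cm_\nu)\,\#\{l:k/c<y_l\le ck\}.$$
Since $\int\psi'=0$, the Euclidean norm of $g_\nu$ is at most $Cm_\nu^{-1}\mathbf 1(a_\nu>0)$. Put $q_\nu=(cm_\nu)^{-1}\int a_\nu\,d\Lambda$. At most $M$ of the ratios $w_j/w_l$ are finite, so (6.2) holds with an extra factor $M$. The bounds (6.3), now for $nEa_\nu(Y_1)$, and (6.4) hold with $B_j^*$ in place of $B$.

In part C, the factor $h_\nu$ is treated as before. Replacing $Y_{il}$ by $r_{il}$ changes the integral in $g_\nu$ by at most $C|r_{il}-Y_{il}|/k$. It does not change it at all unless $s_0k/2\le Y_{il}\le2k$. Such coordinates are counted by $a_\nu$, so (6.5) holds with a constant free of $d$.

In part D, use the variance formula for sums of independent vectors instead of the maximal inequality. Now $\sigma^2\le CM\omega_{j,k}^2$, and the rank term is at most $CM^{1/2}\sigma$. The result follows. □

PROOF OF THEOREM 3.3. Put $u_i=nU_i/k$, $\hat u_i=r_i/k$ and $g=g_{j,I}$, so that $\hat\tau_{j,I}=k^{-1}\sum_ig(\hat u_i)$. Let
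$$g^L(u)=\psi\Big(\max_{l\in I}u_l\Big)(u_j^{-1}\wedge2^L).$$
Apply Proposition 6.1 with $k_\nu=k$, $N_1=L+1$ and $N_0=N=\lceil\log_2k\rceil$. Condition (3.4) gives $\sum_\nu2^\nu T_j(2^\nu/c^2)<\infty$ and $zT_j(z)\to0$. Together with (3.5), this shows that, for every $\varepsilon>0$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\Pr\Big[\sqrt k\,\Big|\frac1k\sum_i(g-g^L)(\hat u_i)-\int(g-g^L)\,d\Lambda_I\Big|>\varepsilon\Big]=0.\tag{6.6}$$

Fix $L$. We have $\hat u_{il}=u_{il}+k^{-1/2}e_{ln}(u_{il})$, where
$$e_{ln}(s)=\sqrt k\Big\{k^{-1}\sum_i\mathbf 1(u_{il}\le s)-s\Big\}$$
converges weakly on $[0,2]$ to a Wiener process. The function $g^L$ is Lipschitz with bounded support. By the assumption on ties, its gradient is continuous outside a closed $\Lambda_I$-null set. Moreover, the $I$-margin of $k^{-1}\sum_i\delta_{u_i}$ converges weakly in probability to $\Lambda_I$ on $[0,2]^I$. Taylor's formula outside a small neighborhood of the null set, and the Lipschitz bound inside it, give
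$$k^{-1/2}\sum_i\{g^L(\hat u_i)-g^L(u_i)\}=\sum_{l\in I}\int\partial_lg^L(v)\,e_{ln}(v_l)\,\Lambda_I(dv)+o_p(1).\tag{6.7}$$

Define $f^L$ by (3.6) with $g^L$ in place of $g$. By (6.4) and (6.7),
$$\sqrt k\Big\{\frac1k\sum_ig^L(\hat u_i)-\int g^L\,d\Lambda_I\Big\}=k^{-1/2}\sum_i\{f^L(u_i)-Ef^L(u_1)\}+o_p(1).$$
The function $f^L$ is bounded and continuous on $[0,\infty]^d$ and vanishes when $\min u>1$. By Lindeberg's theorem, the last expression converges to $W(f^L)$, jointly over $j$ and $I$.

It remains to let $L\to\infty$. By (2.2), $\int g^2\,d\Lambda\le CE_jV_j$. Also,
$$|\partial_lg^L(v)|\le|\psi'(\max v)|v_j^{-1}+\mathbf 1(l=j)\psi(\max v)v_j^{-2}.$$
The integral of this bound over $\{v_l\ge s\}$ is at most $CE_j[V\mathbf 1(V\le1/s)]$, with $V$ as in part A above. The square of this expression has Lebesgue integral at most $CE_jV_j$. Since the margins of $\Lambda$ are Lebesgue measure, dominated convergence gives $f^L\to f_{j,I}$ in $L_2(\Lambda)$. The theorem now follows from (6.6). □

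PROOF OF THEOREM 3.4. Let $K_\theta=\{u:u_2\cos\theta\le u_1\sin\theta\}$ and
$$\hat H_j(\theta)=k^{-1}\sum_ig_{j,D}(\hat u_i)\mathbf 1(\hat u_i\in K_\theta).$$
For $\theta<\pi/2$ we have $\check\Phi_1([0,\theta])=1-\hat H_2(\pi/2)+\hat H_1(\theta)+\hat H_2(\theta)$, and the total mass of $\check\Phi_1$ is two. Passing from $p=1$ to general $p$ multiplies the measures by a continuous function of bounded variation. So it suffices to prove joint convergence for $\hat H_1$ and $\hat H_2$, centered at $\int_{K_\theta}g_{j,D}\,d\Lambda_D$. We describe $j=1$ and again split $g=g^L+(g-g^L)$.

A. If $\varphi_p$ is the spectral density, then $\Lambda_D$ has density
$$\lambda(u)=\frac{u_1u_2}{(u_1^2+u_2^2)\|u\|_p}\,\varphi_p\{\arctan(u_2/u_1)\},$$
which is continuous on $[0,\infty)^2\setminus\{0\}$. The argument for (6.7) applies with the sum restricted to $\hat u_i\in K_\theta$ and the integrals restricted to $K_\theta$. It does so uniformly in $\theta$, since $\lambda$ is bounded near the support of $g^L$.

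To replace the indicator, we use a partition as in Einmahl, de Haan and Piterbarg (2001). Cover the support of $g^L$ by finitely many disjoint squares, so small that with high probability both $e_{ln}$ oscillate by less than $\varepsilon$ on each. On a square with center $v$, the event $\hat u_i\in K_\theta$ lies between the two events
$$u_{i2}\cos\theta-u_{i1}\sin\theta\le k^{-1/2}\{e_{1n}(v_1)\sin\theta-e_{2n}(v_2)\cos\theta\pm2\varepsilon\}.$$
The process $\mathbb W_n(f)=k^{-1/2}\sum_i\{f(u_i)-Ef(u_1)\}$ is asymptotically equicontinuous on the VC class of products of $g^L$ with indicators of a square and a half-plane. On this class the bias is $o(k^{-1/2})$, by the condition on $\bar B$. Integrate $g^L\lambda$ over the thin strips above, refine the partition and let $\varepsilon\downarrow0$. This shows that, uniformly in $\theta$,
$$\begin{aligned}&k^{-1/2}\sum_ig^L(u_i)\mathbf 1(\hat u_i\in K_\theta)-\sqrt k\int_{K_\theta}g^L\,d\Lambda_D=\mathbb W_n(g^L\mathbf 1_{K_\theta})\\&\quad+\int_0^\infty(g^L\lambda)(s\cos\theta,s\sin\theta)\{e_{1n}(s\cos\theta)\sin\theta-e_{2n}(s\sin\theta)\cos\theta\}\,ds+o_p(1).\end{aligned}$$
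For fixed $L$, the truncated processes are therefore, up to $o_p(1)$, continuous linear images of $\mathbb W_n$ on a bounded VC class. They converge jointly to tight centered Gaussian processes.

B. Let $G=g^N-g^L$, where $N=\lceil\log_2k\rceil$ and $2^{-L}<s_0$. At the points $\hat u_i$ it equals $g-g^L$. Below, "negligible" has the meaning of (6.6).

By (6.5), $k^{-1/2}\sum_i|G(\hat u_i)-G(u_i)|$ is negligible. Put $\varrho_i=u_{i2}/u_{i1}$ and $\hat\varrho_i=\hat u_{i2}/\hat u_{i1}$. Part D of the proof of Proposition 6.1 applies to the nested sets $\{u_2/u_1\le v\}$, with $\bar B$ bounding the bias of each layer. Hence
$$\sup_v\sqrt k\,\Big|\frac1k\sum_iG(u_i)\mathbf 1(\varrho_i\le v)-\int_{u_2/u_1\le v}(g-g^L)\,d\Lambda_D\Big|\tag{6.8}$$
is negligible. It remains to replace $\varrho_i$ by $\hat\varrho_i$.

The expected number of $i$ with $G(u_i)>0$ and $u_{i1}\le k^{-1/2}$ is at most $\sqrt k\,T_1(s_0\sqrt k)+o(1)$, which tends to zero. Further, $\sup_{0<s\le1}s^{-1/4}|e_{ln}(s)|=O_p(1)$, by the maximal inequality applied on dyadic intervals. For the remaining $i$ with $G(u_i)>0$, it follows that
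$$|\log(\hat\varrho_i/\varrho_i)|\le A_nk^{-1/2}\varrho_i^{3/4}\le A_nk^{-1/8},\qquad A_n=O_p(1).$$
With probability tending to one, the indicators $\mathbf 1(\hat\varrho_i\le v)$ and $\mathbf 1(\varrho_i\le v)$ can thus differ only if
$$|\log(\varrho_i/v)|\le\min(1,3A_nk^{-1/2}v^{3/4}).$$
The integral of $g-g^L$ over this range of ratios vanishes unless $v\ge s_02^L/e$. Since $\varphi_p$ is bounded, it is at most $CA_nk^{-1/2}v^{-1/4}$. By (6.8), the replacement is negligible.

Parts A and B give asymptotic tightness and convergence of the finite-dimensional distributions to centered Gaussian laws. The last assertion of the theorem follows from consistency of the two estimated atoms. □

## 7. Proofs of Theorems 4.1–4.2.

We use Le Cam's two-point argument [Tsybakov (2009), Chapter 2]. If $n\chi^2(F',F)\le1/2$, the laws of the samples are within total variation distance $1/2$. Under one of them, any estimator then errs by at least half the difference of the parameter values with probability at least $1/4$.

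Let $t\le1/3$, and let $G$ be a measure on $(0,t]^2$ with marginal densities $g_1,g_2\le1$. Complete $G$ to a distribution $F_G$ for $(U_1,U_2)$ as follows. Put density $\{1-g_1(u_1)\}/(1-t)$ on the strip $\{u_1\le t<u_2<1\}$, and do likewise on the other strip. Spread the remaining mass, which is at least $1/3$, uniformly over $(t,1)^2$. The margins of $F_G$ are uniform.

LEMMA 7.1. *Let $0\le h\le1$ be measurable.*

(a) *If $g_1,g_2\le1/2$, then $\chi^2(F_{(1-h)G},F_G)\le4\int h^2\,dG$.*

(b) *Suppose $g_1\le1-p$ with $p>0$. Obtain $F'$ from $F_G$ by replacing, with probability $h(u)$, the second coordinate of a point $u\in(0,t]^2$ by a uniform variable on $(t,1)$. Then $\chi^2(F',F_G)\le p^{-1}\int h^2\,dG$.*

PROOF. The square $(0,t]^2$ contributes $\int h^2\,dG$. Let $d_l$ be the marginal densities of $hG$. By the Cauchy–Schwarz inequality, $\int d_l^2/g_l\le\int h^2\,dG$. So the $l$th strip contributes at most $\sup\{g_l/(1-g_l)\}\int h^2\,dG$.

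In (a), the square $(t,1)^2$ contributes at most $3(\int h\,dG)^2\le\int h^2\,dG$. In (b), only $(0,t]^2$ and the first strip are affected. □

PROOF OF THEOREM 4.1. Write $V=V_1$, $z=z_{1,k}$, $\omega=\omega_{1,k}$ and $p=p_{1,\{1\}}$. Take $t=2ck/n$, and let $G$ be the restriction of $\Lambda_D$ to $(0,t]^2$. By (2.2), $g_1\le1-p$. For $0<\epsilon\le1/2$, define
$$h(v)=\epsilon\,\frac{v\wedge z}{k\omega}\,\mathbf 1(v>1).$$
By (2.4), $h\le\epsilon$. Apply Lemma 7.1(b) with the function $h(u_2/u_1)$. By (2.2),
$$\int h^2\,dG=tE_1[h^2(V)/V]\le\frac{t\epsilon^2E_1(V\wedge z)}{k^2\omega^2}=\frac{2c\epsilon^2}n .$$
Hence $n\chi^2(F',F_G)\le1/2$ if $\epsilon^2=p/(4c)$.

The first margin of $F'$ is uniform. On $(0,t]$, the second has the constant density $\kappa=1-E_1[h(V)/V]\ge1/2$. The copulas of $F_G$ and $F'$ are therefore both homogeneous on $(0,t/2]^2$, which gives (ii).

In passing to $F'$, interior mass is removed and the remaining ratios $u_2/u_1$ are multiplied by $\kappa\le1$. So $T_1$ does not increase, which gives (i). Finally, the atom increases by
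$$E_1h(V)\ge\epsilon P_1(V>1)\frac{E_1(V\wedge z)}{k\omega}=\epsilon P_1(V>1)\,\omega .$$
This proves (iii). □

PROOF OF THEOREM 4.2. A. *Upper bound.* With (4.3) we have $m_\nu=k_02^{-(\beta+\beta^*)\nu/2}$. Uniformly over $\mathcal F$,
$$T_j(2^\nu/c^2)/m_\nu\le C2^{\gamma\nu}/k_0,\qquad b_\nu\le C2^{\alpha\nu}(k_\nu/n)^\rho=C(k_0/n)^\rho2^{\rho\gamma\nu}.$$
Apply Proposition 6.1 with $N_1=0$ and $N_0=N$. By the choice of $N$ and $k_0$, the last two terms of its bound are $O(\delta_n)$. The square of the first is at most
$$\frac C{n\delta_n^{1/\rho}}\Big(\sum_{\nu=0}^N2^{\gamma\nu}\Big)\Big(\sum_{\nu=0}^N2^{\rho\gamma\nu}\Big)^{1/\rho}.$$
The product of the last two factors has order $1$ if $\gamma<0$, order $(\log n)^{1+1/\rho}$ if $\gamma=0$, and order $\delta_n^{1-\beta^*/\beta}$ if $\gamma>0$. In each case, the display is $O(\delta_n^2)$. This proves the bound for $\hat R^*$. For $\tilde R$, use
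$$\|\tilde R-R\|\le2\|\hat R^*-R\|+1/n .$$

B. *Lower bound.* It suffices to take $d=2$. Adding copies of the second variable preserves (4.1) and the value of $p_{1,\{1\}}$.

Put
$$\pi_\nu=\tfrac12(1-2^{-\beta})2^{-\beta\nu},\qquad C_1=2+(1-2^{-\rho})^{-1}.$$
Let $\mathcal N$ be a finite set of nonnegative integers. Let $0<\Delta\le\min_{\nu\in\mathcal N}\pi_\nu$ be so small that $t_\nu=(C_1\Delta2^{-\alpha\nu})^{1/\rho}\le1/3$. With $s_\nu(u)=u_1\wedge2^{-\nu}u_2$, consider the measures on $(0,1/3]^2$ with distribution functions
$$G_0(u)=\sum_{\nu\in\mathcal N}\pi_\nu s_\nu(u),\qquad G_1(u)=G_0(u)-\Delta\sum_{\nu\in\mathcal N}\{s_\nu(u)\wedge2^{-\nu}t_\nu\}.$$
Both are concentrated on the rays $u_2=2^\nu u_1$ and have marginal densities at most $1/2$. The functions $R_D$ of their completions are $\sum\pi_\nu s_\nu$ and $\sum(\pi_\nu-\Delta)s_\nu$. Their atoms $p_{1,\{1\}}$ therefore differ by $|\mathcal N|\Delta$.

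We verify that both completions belong to $\mathcal F$. For $z\ge1$, they satisfy $T_1(z)\le z^{-\beta}$ and $T_2(z)=0$. If $\max u>1/3$, the second inequality in (4.1) follows from $|C_D-R_D|\le\min u$ and $K\ge3^\rho$. If $\max u\le1/3$, then $C_D-R_D$ vanishes for $G_0$. For $G_1$ it equals
$$\Delta\sum_{\nu\in\mathcal N}\{s_\nu(u)-2^{-\nu}t_\nu\}_+ .$$
Write $\Gamma=(\min u)^{1-\alpha}(\max u)^{\rho+\alpha}$. If the $\nu$th term is nonzero, then $2^\nu s_\nu>t_\nu$, and so
$$C_1\Delta s_\nu\le s_\nu^{1-\alpha}(2^\nu s_\nu)^{\rho+\alpha}\le\Gamma .$$
Among the indices with $s_\nu=u_1$, the middle expression increases geometrically with ratio at least $2^\rho$. Among the others, the left-hand side decreases geometrically with ratio $1/2$. Summing over both groups gives $|C_D-R_D|\le\Gamma$, as required.

By Lemma 7.1(a),
$$n\chi^2(F_{G_1},F_{G_0})\le4n\sum_{\nu\in\mathcal N}\frac{\Delta^22^{-\nu}t_\nu}{\pi_\nu}\le Cn\Delta^{2+1/\rho}\sum_{\nu\in\mathcal N}2^{(\beta-\beta^*)\nu}.\tag{7.1}$$
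For a small constant $\epsilon>0$, make the following choices.

- If $\beta>\beta^*$, take $\mathcal N=\{0\}$ and $\Delta=\epsilon\delta_n$.
- If $\beta<\beta^*$, take $\mathcal N=\{N\}$, with $N$ as in (4.3), and $\Delta=\epsilon\delta_n$.
- If $\beta=\beta^*$, take $\mathcal N=\{0,\dots,N\}$ and $\Delta=\epsilon\delta_n/\log n$.

In each case, the restrictions on $\Delta$ hold for small $\epsilon$ and large $n$. The bound (7.1) is at most $C\epsilon^{2+1/\rho}$, and $|\mathcal N|\Delta$ is of order $\epsilon\delta_n$. Both distributions have uniform margins, so the proof is complete. □

PROOF OF REMARK 4.3. Put $t=zm/n$. Consider the completions of the measures on $(0,1/3]^2$ with distribution functions
$$\tfrac12(u_1\wedge u_2),\qquad \tfrac12(2z)^{-\beta}\Big(u_1\wedge\frac{u_2}{2z}\Big),\qquad \Delta\Big\{\Big(u_1\wedge\frac{u_2}z\Big)-\frac t{2z}\Big\}_+,$$
where $\Delta=\min\{1/2,\,z^\alpha(t/2)^\rho\}$. As above, all three belong to $\mathcal F$.

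Under the first, the estimator has variance at least $1/(4m)$. Under the second, its absolute bias is $(2z)^{-\beta}/4$, and under the third it is $\Delta/2$. Suppose its maximal root mean squared error $\delta$ is below $1/4$. Then
$$m\ge C^{-1}\delta^{-2},\qquad z\ge C^{-1}\delta^{-1/\beta},\qquad t\le C(\delta z^{-\alpha})^{1/\rho}.$$
Hence $n=zm/t\ge C^{-1}\delta^{-(2+1/\rho+\beta^*/\beta)}$. □
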